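# Negative Results for Majority Votes and Weighted Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate fingerprints prevent the efficient identification of deterministic finite state acceptors (dfas) from equivalence queries, but they disappear when a hypothesis may be a majority vote of dfas. We determine the computational difficulty that remains. Dfas can be identified in randomized polynomial time from equivalence queries with majority votes of dfas if and only if NP = RP. The same holds for arbitrarily weighted votes of dfas, probabilistic automata with any rational cut point, weighted automata with a threshold, and majority votes of unambiguous context free grammars. The negative direction holds for every polynomial time evaluable representation of polynomial sign rank. Assuming NP ≠ RP, we also show that no polynomial time algorithm weakly pac-identifies dfas by unambiguous grammars, and that none identifies DNF formulas by majority votes of dfas, even with membership queries.

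**Keywords.** Concept learning, equivalence queries, majority vote, weighted automata, sign rank.

## 1. Introduction

Suppose a learner must identify an unknown dfa from counterexamples to its conjectures. Angluin (1990) proved that this cannot be done in polynomial time if the conjectures are dfas or nondeterministic acceptors (nfas), whatever oracle the learner has. She traced the difficulty to the fact that the majority vote of many small acceptors need not have a small acceptor. She also observed that an oracle for #P suffices to predict by majority vote.

The natural remedy is to admit votes as hypotheses. Polynomially many queries then suffice, and an oracle for NP is enough to find them (Bshouty, Cleve, Gavaldà, Kannan & Tamon, 1996). We show that nothing weaker will do. For every oracle $B$, dfas can be identified with majority votes of dfas in randomized polynomial time relative to $B$ if and only if $\mathrm{NP}\subseteq\mathrm{BPP}^B$.

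The negative direction holds for every polynomial time evaluable representation of polynomial sign rank. This includes weighted and probabilistic automata with a threshold, and decision lists of nfas. No margin or bound on the weights is assumed, and the hypotheses may exceed the target in size by any polynomial. We also obtain negative results, under the assumption NP ≠ RP, for unambiguous context free grammars (cfgs) as hypotheses and for DNF formulas as targets.

These results fall short of NP-hardness for arbitrary representations. In particular, they do not cover majority votes of ambiguous nfas or cfgs. Section 9 describes the limits.

## 2. Earlier negative results

Kearns and Valiant (1994) showed that dfas are hard to learn in every polynomial time evaluable representation, under cryptographic assumptions. Daniely and Vardi (2021) obtained such results from local pseudorandom generators. Applebaum, Barak and Xiao (2008) found barriers to replacing assumptions of this kind by NP ≠ RP.

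Results from worst case assumptions restrict the hypothesis. Pitt and Warmuth (1993) showed that the smallest consistent dfa cannot be approximated within any polynomial unless P = NP. Chalermsook, Laekhanukit and Nanongkai (2014) showed that dfas cannot be probably approximately correctly (pac) identified by dfas unless NP = RP, and left the case of nfas open. For DNF targets, hardness is known when the hypothesis is a union of halfspaces (Alekhnovich et al., 2008), even with membership queries (Feldman, 2009). Hirahara (2022) allows arbitrary programs as hypotheses, but with a size gap smaller than polynomial.

We know of no earlier NP-hardness result for learning dfas that allows majority votes of arbitrary polynomial size.

## 3. The basic idea of mixing pairs

An adversary that uses approximate fingerprints keeps many targets consistent with its answers. This is impossible against majority votes, since a well chosen vote eliminates a constant fraction of the remaining targets. Our adversary instead does not know whether any target exists.

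From a formula $\phi$ we construct a distribution of positive examples and a distribution of negative examples. If $\phi$ is satisfiable, a small dfa separates them. If $\phi$ is unsatisfiable, both distributions are *mixing*: however the positions of an example are divided into two large parts, a function of one part is almost uncorrelated with a function of the other.

A weighted automaton combines the two halves of its input by an inner product of small dimension. We show that the sign of such an inner product makes noticeably many errors on any mixing pair. Thus, when $\phi$ is unsatisfiable, random sampling finds a counterexample to every conjecture. When $\phi$ is satisfiable, a correct learner soon makes a conjecture that has none. Running the learner therefore decides satisfiability.

## 4. Preliminaries

### 4.1. Representations of hypotheses

Examples are binary strings. A *representation* $\mathbf H$ consists of a set $R$ of strings and, for each $r\in R$, a function $r(z)$ from examples to $\{0,1\}$. It is *evaluable* if membership in $R$ and the value $r(z)$ are computable in polynomial time. We assume that the length of a description is at least its number of states or productions. Polynomials used as bounds are nonzero and have nonnegative integer coefficients.

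A *majority vote* is a list of acceptors, and accepts a string if more than half of them do. A *weighted vote* has rational weights and a rational threshold.

A *weighted automaton* with $d$ states consists of a rational row vector $\alpha$, rational $d\times d$ matrices $M_0,M_1$, and a rational column vector $\omega$. It accepts $z=z_1\cdots z_m$ if

$$\alpha M_{z_1}\cdots M_{z_m}\omega>0.$$

In a *probabilistic automaton*, $\alpha$ is a distribution, the matrices are stochastic, $\omega$ is a 0-1 vector, and the value must exceed a rational cut point. The cut point need not be isolated.

A majority vote of dfas is a weighted vote. It is also a probabilistic automaton that starts in a randomly chosen voter. Weighted votes of dfas and probabilistic automata become weighted automata when a state is added for the threshold. All these representations are evaluable.

### 4.2. Exact identification with equivalence queries

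An equivalence query is a string $r\in R$. The teacher answers *yes* if $r$ represents the target, and otherwise supplies an example on which they differ.

Let $B$ be a language. We say that *dfas are identifiable with $\mathbf H$ relative to $B$* if there are a randomized algorithm with oracle $B$ and a polynomial $p$ with the following property. For every target dfa with at most $n$ states and every teacher, with probability at least $2/3$:

1. some query is answered *yes*; and
2. at every moment until then, the time used is at most $p(n,m)$, where $m$ is the greatest length of a counterexample received so far, initially $0$.

This is a randomized form of Angluin's definition. For empty $B$ we use the standard fact that $\mathrm{NP}\subseteq\mathrm{BPP}$ if and only if NP = RP.

### 4.3. Mixing pairs

A partition $(I,J)$ of the positions $1,\dots,m$ is *balanced* if each part has at least $m/3$ elements. We write $z_I$ for the restriction of $z$ to $I$. Let $U$ denote the uniform distribution, and let $\|F\|=(\mathbb E_U F^2)^{1/2}$.

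A distribution $D$ on $\{0,1\}^m$ is *$\delta$-mixing* if, for every balanced partition and all real functions $F$ and $G$,

$$\bigl|\mathbb E_D[F(z_I)G(z_J)]-\mathbb E_U[F(z_I)G(z_J)]\bigr|\le\delta\,\|F\|\,\|G\|.$$

A pair $(D_0,D_1)$ generates labeled examples as follows: choose a uniform bit $b$, then draw $z$ from $D_b$. We write $\sigma=2b-1$ and $\mathrm{err}(r)=\Pr[r(z)\ne b]$.

A representation is *confusable* if there is a polynomial $q$ such that, for all $r\in R$, all $m\ge2$, and every pair of $1/q(|r|,m)$-mixing distributions on $\{0,1\}^m$,

$$\mathrm{err}(r)\ge 1/q(|r|,m).$$

### 4.4. The basic theorem for mixing pairs

**THEOREM 1.** Let $\mathbf H$ be evaluable and confusable. If dfas are identifiable with $\mathbf H$ relative to $B$, then $\mathrm{NP}\subseteq\mathrm{BPP}^B$.

The theorem rests on the following lemma, which is proved in Section 5. In a 3-CNF formula, each clause has three distinct variables.

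**LEMMA 2.** Fix an integer $c\ge1$. From a 3-CNF formula $\phi$ one can compute, in polynomial time, integers $2\le m\le n$ in unary and circuits that sample distributions $D_0,D_1$ on $\{0,1\}^m$, such that:

(a) if $\phi$ is satisfiable, some dfa with at most $n$ states has error $0$;

(b) if $\phi$ is unsatisfiable, both distributions are $n^{-c}$-mixing.

*Proof of Theorem 1.* Let $p$ bound the learner's time and let $q$ witness confusability. Put $T=p(n,n)$ and $Q=q(T,n)$. These are fixed polynomials in $n$, so we may choose $c$ with $Q\le n^c$ for all $n\ge2$.

Given $\phi$, apply Lemma 2 and run the learner for at most $T$ steps. At each query $r$, draw $\lceil Q\ln(10T)\rceil$ fresh labeled examples. If $r$ misclassifies one of them, return it as a counterexample. If it misclassifies none, accept $\phi$. Reject if the learner halts, exhausts its time, or submits a string outside $R$.

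Suppose $\phi$ is satisfiable, and take the dfa of part (a) as the target. Consider a teacher that samples in the same way, and gives some truthful answer whenever sampling finds no counterexample. With probability at least $2/3$ the learner succeeds against this teacher. In that event there is a first query for which sampling finds no counterexample. All earlier counterexamples have length $m$, so this query occurs within $T$ steps, and we accept.

Suppose $\phi$ is unsatisfiable. Each query has length at most $T$, and both distributions are $1/Q$-mixing. Hence each query has error at least $1/Q$, and causes acceptance with probability at most $1/(10T)$. There are at most $T$ queries, so we accept with probability at most $1/10$. Q.E.D.

## 5. Unsatisfiable formulas have mixing pairs

We first associate with $\phi$ a space of bilinear forms. From it we obtain two distributions that fool all parity tests when $\phi$ is unsatisfiable. A linear code then turns this property into mixing.

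### 5.1. A rank gap

Let $\phi$ have variables $x_1,\dots,x_N$, with $N\ge3$. Let $A_j$ be the space of functions $\mathbb F_2^N\to\mathbb F_2$ of degree at most $j$. For each clause $C$, let $f_C\in A_3$ be the indicator that $C$ is false.

Fix an integer $\rho\ge1$ and put $k=4\rho$. Let $\Lambda$ be the space of linear maps $\lambda:A_{2k}\to\mathbb F_2$ such that

$$\lambda(f_C\,g)=0\quad\text{for every clause }C\text{ and every }g\in A_{2k-3}.$$

For fixed $\rho$, a basis of $\Lambda$ can be found in polynomial time. If $w$ satisfies $\phi$, then evaluation at $w$ belongs to $\Lambda$. The *rank* of $\lambda$ is the rank of the bilinear form $(g,g')\mapsto\lambda(gg')$ on $A_k$.

These forms are pseudo-moment matrices. A rank gap of the following kind was proved by Guruswami, Ren and Tang (2026). We give a short direct proof of the version we need.

**LEMMA 3.** If $\phi$ is unsatisfiable, every nonzero $\lambda\in\Lambda$ has rank at least $\rho$.

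*Proof.* Write $x_S=\prod_{i\in S}x_i$. Choose a smallest set $S$ with $\lambda(x_S)=1$, and let $s=|S|\le2k$.

Suppose first that $s\ge\rho$. Let $T$ and $T'$ range over the subsets of $S$ of size $\lfloor s/2\rfloor$. Both $x_T$ and $x_{S\setminus T'}$ lie in $A_k$. Their product is $x_S$ if $T=T'$, and is a smaller monomial otherwise. The values $\lambda(x_Tx_{S\setminus T'})$ therefore form an identity matrix, of order $\binom{s}{\lfloor s/2\rfloor}\ge s\ge\rho$.

Now suppose $s<\rho$. Call a product $\tau$ of literals *live* if $\lambda(\tau)=1$. We claim that every live product of at most $k-3$ literals has two disjoint live extensions, each by at most three literals.

Define an assignment by $w_i=\lambda(\tau x_i)$. It falsifies some clause $C$. Let $e_1,\dots,e_8$ be the indicators of the eight assignments to the variables of $C$. The values $\lambda(\tau e_j)$ sum to $1$, so at least one $\tau e_j$ is live.

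Suppose exactly one is live. Each variable $x_i$ of $C$ is the sum of the indicators that set it to $1$, so $\lambda(\tau x_i)$ is the value that this $e_j$ gives to $x_i$. Thus $e_j$ agrees with $w$, and $e_j=f_C$. But $\lambda(\tau f_C)=0$, a contradiction. This proves the claim.

Start from $x_S$ and apply the claim for $\rho$ rounds. We obtain $2^\rho$ pairwise disjoint live products, each of at most $s+3\rho\le k$ literals. For two of them, $\lambda(\tau\tau')$ is $1$ if they are equal and $0$ otherwise. So the rank is at least $2^\rho$. Q.E.D.

### 5.2. Hiding a label from parities

Let $a=\dim A_k$, so that $a\ge4$, and let $t=\lceil\log_2a\rceil$. Fix a basis $\lambda_1,\dots,\lambda_e$ of $\Lambda$. Since products of two monomials from $A_k$ span $A_{2k}$, we have $e\le a^2$.

For a bit $b$, define a distribution $P_b$ as follows. Choose $g_1,g_1',\dots,g_t,g_t'$ independently and uniformly from $A_k$, and set

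$$f=b+\sum_{j=1}^t g_jg_j'.$$

Output

$$\xi=(g_1,g_1',\dots,g_t,g_t',\lambda_1(f),\dots,\lambda_e(f)),$$

where polynomials are given by their coefficients. The length of $\xi$ is $L=2ta+e\le3a^2$.

The label will be readable with any satisfying assignment and hidden from linear tests otherwise. A similar goal appears in work on witness encryption in generic groups (Barta, Ishai, Ostrovsky & Wu, 2020).

**LEMMA 4.** If $\phi$ is satisfiable, then $b$ is a fixed function of $2t+1$ linear forms in $\xi$. If $\phi$ is unsatisfiable, then for both values of $b$ and every nonzero $\eta\in\mathbb F_2^L$,

$$\bigl|\mathbb E_{P_b}(-1)^{\eta\cdot\xi}\bigr|\le a^{-\rho}.$$

*Proof.* Let $w$ satisfy $\phi$. Evaluation at $w$ is a linear combination of the $\lambda_i$, so $f(w)$ is a linear form in $\xi$. So are $g_j(w)$ and $g_j'(w)$. These determine

$$b=f(w)+\sum_j g_j(w)g_j'(w).$$

Now let $\phi$ be unsatisfiable. We can write

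$$\eta\cdot\xi=\lambda(f)+\sum_j\bigl(\ell_j(g_j)+\ell_j'(g_j')\bigr),$$

where $\lambda\in\Lambda$ and the linear forms $\ell_j,\ell_j'$ are not all zero when $\lambda=0$. If $\lambda=0$, the expectation vanishes. Otherwise its absolute value is the product, over $j$, of

$$\bigl|\mathbb E_{g,g'}(-1)^{\lambda(gg')+\ell_j(g)+\ell_j'(g')}\bigr|.$$

For fixed $g$, the average over $g'$ is zero unless the linear form $g'\mapsto\lambda(gg')$ equals $\ell_j'$. By Lemma 3, this holds for at most a fraction $2^{-\rho}$ of the $g$. The product is therefore at most $2^{-\rho t}\le a^{-\rho}$. Q.E.D.

### 5.3. From parities to mixing

We use the code of Alon, Goldreich, Håstad and Peralta (1992). Let $\mathbb K$ be the smallest field of characteristic two with at least $10L$ elements, and put $m=|\mathbb K|^2<400L^2$. Let $\Phi$ be the binary $L\times m$ matrix whose entry in row $i$ and column $(x,y)\in\mathbb K^2$ is $\mathrm{Tr}(x^iy)$, for $0\le i<L$.

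A nontrivial combination of the rows has entries $\mathrm{Tr}(P(x)y)$, for a nonzero polynomial $P$ of degree less than $L$. More than nine tenths of the $x$ have $P(x)\ne0$, and for each of these, half the $y$ give the entry $1$. Hence every such combination has weight greater than $4m/9$. In particular, $\Phi$ has rank $L$.

To sample $D_b$, draw $\xi$ from $P_b$ and then choose a uniform solution $z$ of $\Phi z=\xi$.

**LEMMA 5.** If $\phi$ is unsatisfiable, both $D_0$ and $D_1$ are $2a^{-\rho}$-mixing.

*Proof.* Let $(I,J)$ be balanced. We first show that the map $\eta\mapsto(\eta\Phi)_I$ is at most two-to-one. Otherwise, two independent codewords and their sum would all vanish on $I$. At each position at most two of these three words equal $1$, so their total weight is at most $2|J|\le4m/3$. One of them would have weight at most $4m/9$, which is impossible. The same holds for $J$.

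Put $\beta_\eta=\mathbb E_{P_b}(-1)^{\eta\cdot\xi}$. The density of $D_b$ with respect to $U$ is

$$2^LP_b(\Phi z)=\sum_\eta\beta_\eta(-1)^{\eta\Phi z}.$$

Writing $\widehat F$ and $\widehat G$ for Fourier coefficients, we obtain

$$\mathbb E_{D_b}[FG]-\mathbb E_U[FG]=\sum_{\eta\ne0}\beta_\eta\,\widehat F((\eta\Phi)_I)\,\widehat G((\eta\Phi)_J).$$

Each Fourier coefficient occurs at most twice. By Lemma 4, the Cauchy–Schwarz inequality and Parseval's identity, the sum has absolute value at most $2a^{-\rho}\|F\|\|G\|$. Q.E.D.

*Proof of Lemma 2.* Take $\rho=14c+1$ and $n=a^{14}$. For fixed $c$ the construction takes polynomial time. Part (b) follows from Lemma 5, since $2a^{-\rho}\le n^{-c}$.

For part (a), each of the $2t+1$ linear forms of Lemma 4 is a parity of bits of $z$. A dfa can keep track of its position and of these parities. Since $m<3600a^4$, $2^t<2a$ and $a\ge4$, the number of states needed is at most

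$$(m+1)2^{2t+1}+1\le28801\,a^6\le a^{14}.$$

This also shows that $m\le n$. Q.E.D.

## 6. Weighted automata are confusable

### 6.1. Sign rank

The *sign rank* of a hypothesis $r$ at length $m\ge2$ is the least $d$ with the following property. For some balanced partition $(I,J)$ there are vectors $u_x,v_y\in\mathbb R^d$, indexed by $x\in\{0,1\}^I$ and $y\in\{0,1\}^J$, such that $\langle u_{z_I},v_{z_J}\rangle$ is positive when $r(z)=1$ and negative when $r(z)=0$.

A representation has *polynomial sign rank* if this number is bounded by a polynomial in $|r|$ and $m$. The partition may depend on the hypothesis, and the vectors need not be computable.

We use the following theorem of Forster (2002). Let $X\subset\mathbb R^d$ be a finite set of at least $d$ vectors, any $d$ of which are linearly independent. Then there is an invertible matrix $A$ such that the unit vectors $\bar u=Au/|Au|$ satisfy

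$$\frac1{|X|}\sum_{u\in X}\bar u\,\bar u^{\mathsf T}=\frac1d\,\mathrm{Id}.$$

Forster applied this to matrices all of whose signs are prescribed. Our labels are defined on a sparse set of strings, and mixing is what carries his argument over to that set.

**LEMMA 6.** If $r$ has sign rank $d$ at length $m$, then on every pair of $\delta$-mixing distributions,

$$\mathrm{err}(r)\ge\frac1{2d}-\delta.$$

*Proof.* Fix a partition and vectors that attain the sign rank. We have $d\le2^{|I|}$, since the $u_x$ could be taken to be a standard basis.

All the inner products are nonzero. We may therefore perturb the $u_x$ so that they are distinct and any $d$ are independent, without changing a sign. Apply Forster's matrix $A$ to the $u_x$, apply its inverse transpose to the $v_y$, and normalize all vectors. The signs are again unchanged.

Put $s(z)=\langle u_{z_I},v_{z_J}\rangle$. Then $|s|\le1$ and $\mathbb E_U s^2=1/d$.

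Apply the mixing inequality to each coordinate of the vectors and add the results. Since the vectors have unit length, the Cauchy–Schwarz inequality gives

$$|\mathbb E_{D_b}s-\mathbb E_Us|\le\delta.$$

The function $s^2=\langle u\otimes u,v\otimes v\rangle$ is also an inner product of unit vectors, so in the same way

$$\mathbb E_{D_b}s^2\ge1/d-\delta.$$

The first inequality shows that $\mathbb E[\sigma s]\le\delta$. On a correctly classified example, $\sigma s=|s|\ge s^2$. On any example, $\sigma s\ge s^2-2$. Hence

$$\delta\ge\mathbb E[\sigma s]\ge1/d-\delta-2\,\mathrm{err}(r).$$

Q.E.D.

**LEMMA 7.** A weighted automaton with $d$ states has sign rank at most $d+1$ at every length $m\ge2$.

*Proof.* Divide the input after position $\lfloor m/2\rfloor$. The value of the automaton is the inner product of a vector determined by the prefix and a vector determined by the suffix. Use one more coordinate to subtract a positive constant smaller than every positive value at length $m$. Q.E.D.

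### 6.2. An oracle for NP suffices

The next lemma is the method of Bshouty et al. (1996). We include the details needed for counterexamples of unbounded length.

**LEMMA 8.** If $\mathrm{NP}\subseteq\mathrm{BPP}^B$, then dfas are identifiable with majority votes of dfas relative to $B$.

*Proof.* First assume an oracle for NP. Let $V$ be the set of dfas on states $1,\dots,j$, with start state $1$, that agree with the counterexamples so far. Initially $j=1$, and $j$ is increased whenever $V$ is empty. Thus $j$ never exceeds $n$, and $|V|\le(2j^2)^j$.

Using the oracle, we can sample from $V$ in polynomial time, within total variation distance $1/12$ of uniform (Jerrum, Valiant & Vazirani, 1986). The $i$-th query is the majority vote of $18(m+i+5)+1$ independent samples, where $m$ is the greatest counterexample length so far.

Suppose that more than three quarters of $V$ agree on a string. Each sample agrees with them with probability at least $2/3$. By Hoeffding's inequality, the vote disagrees with them with probability at most $e^{-(m+i+5)}$. Summing over strings of length at most $m$ and over all queries, the probability that this ever happens is at most $1/16$.

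If it never happens, every counterexample of length at most $m$ eliminates at least a quarter of $V$. Every other counterexample increases $m$. So at each moment the number of queries is at most $m+O(n^2\log(n+1))$, and the time used is polynomial. The process ends, because every counterexample eliminates at least one voter from $V$.

Finally, answer the $i$-th call to the NP oracle by a $\mathrm{BPP}^B$ algorithm with error at most $2^{-i-4}$. This keeps the time polynomial and adds at most $1/16$ to the failure probability. Q.E.D.

### 6.3. Dfas: the main result

**THEOREM 9.** Let $\mathbf H$ be an evaluable representation of polynomial sign rank, and let $B$ be any oracle. If dfas are identifiable with $\mathbf H$ relative to $B$, then $\mathrm{NP}\subseteq\mathrm{BPP}^B$. The converse holds if majority votes of dfas can be translated into $\mathbf H$ in polynomial time.

*Proof.* If the polynomial $d$ bounds the sign rank, Lemma 6 shows that $\mathbf H$ is confusable with $q=4d$. Apply Theorem 1. The converse follows from Lemma 8. Q.E.D.

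Lemma 7 and the translations of Section 4.1 now give the following.

**COROLLARY 10.** Let the hypotheses be majority votes of dfas, weighted votes of dfas, probabilistic automata, or weighted automata. In each case, dfas can be identified in randomized polynomial time from equivalence queries if and only if NP = RP.

## 7. Votes of unambiguous grammars are confusable

Lemma 6 requires one partition for the whole hypothesis, while a grammar may divide different strings in different ways. Here we use instead a form of the discriminator lemma of Hajnal et al. (1993).

**LEMMA 11.** Consider labeled examples with a uniform label. Let $R_1,\dots,R_K$ be sets whose indicators satisfy $|\mathbb E[\sigma1_{R_j}]|\le1/(4(K+1))$. Then every hypothesis of the form $\sum_j1_{R_j}(z)>\theta$ has error at least $1/(4(K+1))$.

*Proof.* We may take $\theta$ to be one of $-1/2,1/2,\dots,K+1/2$. Put $S=\sum_j1_{R_j}-\theta$, so that $1/2\le|S|\le K+1/2$. Since $\mathbb E\sigma=0$,

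$$1/4\ge\mathbb E[\sigma S]\ge1/2-(K+1)\,\mathrm{err}.$$

Q.E.D.

A *rectangle* is a set $\{z:z_I\in X,\ z_J\in Y\}$ with $(I,J)$ balanced. On a pair of $\delta$-mixing distributions, every rectangle $R$ satisfies $|\mathbb E[\sigma1_R]|\le\delta$.

### 7.1. Centers of parse trees

Grammars are in Chomsky normal form, and their size is the number of productions. A grammar is *unambiguous* if no string has two parse trees. The following decomposition is a simple case of the parse tree surgery used by Angluin (1990). For its use with unambiguous grammars, see Mengel and Vinall-Smeeth (2025).

**LEMMA 12.** For a grammar $G$ of size $s$ and a length $m\ge2$, there is a list of at most $sm^3$ rectangles whose union is the set of strings of length $m$ generated by $G$. The number $c_G(z)$ of these rectangles that contain $z$ is computable in polynomial time. If $G$ is unambiguous, the rectangles are disjoint.

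*Proof.* In a parse tree, the nodes whose yields are longer than $2m/3$ form a path from the root. Call the last of them the *center*. It has two children, and the longer of their yields has length between $m/3$ and $2m/3$.

The *type* of the tree consists of the production at the center and the intervals spanned by its two children. There are at most $sm^3$ types. For each type, take the set of strings that have a parse tree of that type.

In two trees of the same type, the subtrees at the longer child can be exchanged without changing the type. So each of these sets is a rectangle. The usual parsing tables for substrings and their contexts decide which types occur for $z$. A string with only one parse tree has only one type. Q.E.D.

### 7.2. Grammars: the main results

**THEOREM 13.** Dfas are identifiable with majority votes of unambiguous cfgs relative to $B$ if and only if $\mathrm{NP}\subseteq\mathrm{BPP}^B$.

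*Proof.* A dfa is easily converted to an unambiguous grammar, so one direction follows from Lemma 8.

For the other direction we need an evaluable representation, and unambiguity cannot be tested. We therefore let an arbitrary list $r=(G_1,\dots,G_k)$ accept $z$ when

$$\sum_i c_{G_i}(z)>k/2.$$

For $|z|<2$, we take $c_G(z)$ to be the indicator that $G$ generates $z$. This representation is evaluable, and it agrees with the majority vote when all the grammars are unambiguous. By Lemmas 11 and 12 it is confusable, with $q=4(|r|m^3+1)$. Apply Theorem 1. Q.E.D.

The same construction gives results for pac-identification. A pac algorithm for dfas is given $n$, $m$, and independent examples of length $m$. The examples come from an arbitrary distribution and are labeled by a dfa with at most $n$ states. The algorithm must meet its guarantee with probability at least $2/3$.

**THEOREM 14.** Assume NP ≠ RP. Let $p$ be a polynomial and let $0\le\alpha<1$.

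(a) No pac algorithm for dfas runs in time polynomial in $n$ and $m$, and outputs an unambiguous cfg with error at most $1/2-1/p(n,m)$.

(b) No pac algorithm for dfas, given $\epsilon$, runs in time polynomial in $n$, $m$ and $1/\epsilon$, and outputs a hypothesis with error at most $\epsilon$ that is a cfg of size at most $p(n,m)\epsilon^{-\alpha}$ or a weighted automaton with at most that many states.

*Proof.* In each case we run the supposed algorithm on the pair from Lemma 2. We reject $\phi$ if the algorithm exceeds its time bound or its output is malformed.

(a) Let the polynomial $T(n)$ bound the running time, and put $K=Tn^3$ and $\kappa=1/p(n,n)$. Choose $c$ so that $Kn^{-c}\le\kappa/4$ for all $n\ge2$. For the output grammar $G$, consider $\mathbb E[\sigma c_G]$.

If $\phi$ is satisfiable and the algorithm succeeds, this expectation equals $1/2-\mathrm{err}(G)\ge\kappa$. If $\phi$ is unsatisfiable, it is at most $\kappa/4$, whether or not $G$ is ambiguous. Since $0\le c_G\le K$, polynomially many fresh examples distinguish the two cases with probability $0.99$.

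(b) Since $\alpha<1$, we may choose $c$ so that, for all $n\ge2$, the values $\epsilon=n^{-c}$ and $s=p(n,n)\epsilon^{-\alpha}$ satisfy

$$4(sn^3+1)\le1/(2\epsilon).$$

Run the algorithm with this $\epsilon$. Reject unless the displayed inequality holds with the actual size of the output in place of $s$.

If $\phi$ is satisfiable and the algorithm succeeds, the output passes this check and has error at most $\epsilon$. If $\phi$ is unsatisfiable, both distributions are $\epsilon$-mixing, and an output that passes the check has error at least $2\epsilon$. This follows from Lemmas 11 and 12 for grammars, and from Lemmas 6 and 7 for weighted automata. Sampling again distinguishes the two cases.

In either case satisfiability is in BPP, so NP = RP. Q.E.D.

## 8. DNF formulas are hard even with membership queries

Membership queries make dfas learnable in polynomial time (Angluin, 1987), so Theorem 9 cannot allow them. For DNF targets we can allow them.

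Here the learner is given the number $m$ of variables, and hypotheses are judged on strings of length $m$. For a target with $s$ terms, the learner must succeed within time $p(s,m)$ with probability at least $2/3$. Every DNF formula is a small majority vote of dfas: use one voter for each term, together with $s-1$ voters that always accept.

**THEOREM 15.** If DNF formulas are identifiable relative to $B$ using membership queries and equivalence queries with majority votes of dfas, then $\mathrm{NP}\subseteq\mathrm{BPP}^B$.

The proof combines the Fourier analysis of Håstad (2001), a quadratic test like that of Håstad and Khot (2005), and a product encoding like that of Alekhnovich et al. (2008).

### 8.1. The examples

A *projection game* consists of a bipartite multigraph, answer sets $X$ and $Y$ for its two sides, and a map $\pi_e:Y\to X$ for each edge $e$. Two players receive the two ends of a uniformly random edge. They win if their answers $x$ and $y$ satisfy $\pi_e(y)=x$.

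We use the following consequence of the PCP theorem and parallel repetition (Arora et al., 1998; Raz, 1998). There are a constant $0<\gamma<1$ and a polynomial time map from formulas $\phi$ to projection games with answer sets of constant size. If $\phi$ is satisfiable, the game can always be won. Otherwise, for every $j\ge1$, the probability of winning all of $j$ parallel copies is at most $\gamma^j$.

Replace the game by $\rho$ parallel copies of itself, where the constant $\rho$ is chosen below. A *table* is a vertex together with a function from its answer set to $\mathbb F_2$. The number $W\ge2$ of tables is polynomial in $|\phi|$.

A *trial* chooses, uniformly and independently, an edge $e=(u,v)$, a bit $b$, a function $a$ on $X$, and functions $f,g,h$ on $Y$. It sets

$$f'=a\circ\pi_e+f+gh+b.$$

Its *outcome* is the list of five tables $(u,a),(v,f),(v,f'),(v,g),(v,h)$.

An example records the outcomes of $k=\lceil\log_2W\rceil$ independent trials. Its label is the sum of their bits modulo two. Each table is written in a *field* of $W$ bits containing a single $1$. The fields are arranged in five consecutive *segments*, and segment $j$ holds the $j$-th table of every trial. Thus $m=5kW$.

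A *box* is a set of strings defined by a separate condition on each segment.

**LEMMA 16.** If $\phi$ is unsatisfiable, every box $R$ satisfies $|\mathbb E[\sigma1_R]|\le\gamma^{\rho k/2}$.

*Proof.* Fix the $k$ edges, and let $\Delta$ be the conditional expectation of $\sigma1_R$. The five conditions become 0-1 functions $F_1,\dots,F_5$ of the $k$-tuples $a,f,f',g,h$. The function $F_1$ is determined by the left ends of the edges, and the others by the right ends.

Expand $F_3$ in characters $\chi_S$, indexed by $S=(S_1,\dots,S_k)$ with $S_i\subseteq Y$. Put $|S|=\sum_i|S_i|$. Let $\pi(S)$ be the tuple whose $i$-th set consists of the elements of $X$ with an odd number of preimages in $S_i$.

Averaging over the bits of the trials leaves only those $S$ in which every $|S_i|$ is odd. Call these $S$ *odd*. Averaging over $a$ and $f$ gives the factors $\widehat F_1(\pi(S))$ and $\widehat F_2(S)$. Orthogonality of the Hadamard matrix gives

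$$|\mathbb E[\chi_S(gh)F_4(g)F_5(h)]|\le2^{-|S|/2}.$$

Since $\sum_S\widehat F_3(S)^2\le1$, the Cauchy–Schwarz inequality yields

$$\Delta^2\le\sum_{S\text{ odd}}\widehat F_1(\pi(S))^2\,\widehat F_2(S)^2\,2^{-|S|}.$$

Now consider the following strategy. The left player chooses $T$ with probability $\widehat F_1(T)^2$ and answers with an element of each $T_i$. The right player chooses $S$ with probability $\widehat F_2(S)^2$ and answers with a random element of each $S_i$. They answer arbitrarily with the remaining probability, or when a set is empty.

If $S$ is odd and $T=\pi(S)$, then every $T_i$ is nonempty and each of its elements has a preimage in $S_i$. The players then win with probability at least $\prod_i|S_i|^{-1}\ge2^{-|S|}$. Averaging over the edges gives $\mathbb E\Delta^2\le\gamma^{\rho k}$, and the lemma follows. Q.E.D.

### 8.2. DNF formulas: the main result

*Proof of Theorem 15.* Call a string *valid* if every field contains exactly one $1$ and every trial records a possible outcome. For each possible outcome, fix one bit with which it can arise. Let $\psi(z)$ be the sum of these bits modulo two when $z$ is valid, and let $\psi(z)=1$ otherwise. We can compute $\psi$ from $\phi$ in polynomial time, by enumerating the choices in a single trial.

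Suppose $\phi$ is satisfiable, and fix a winning answer at each vertex. The *value* of a table is the value of its function at that answer. The five values in a trial satisfy

$$b=a+f+f'+gh.$$

So the outcome determines the bit, and $\psi$ labels every example correctly.

In this case $\psi$ also has a small DNF formula. At most $5k(1+W^2)+kW^5$ terms describe the invalid strings: they detect an empty field, two ones in a field, or five ones that name an impossible outcome. Next, consider each assignment of values to the $5k$ fields that gives the label $1$. For it, add the term that requires a $0$, in every field, at all tables of the other value. There are at most $2^{5k}$ such terms. Both the total number of terms and $m$ are at most $W^{12}$.

Let $T=p(W^{12},W^{12})$. This polynomial in $W$ does not depend on $\rho$. We may therefore choose $\rho$ so that, for all $W\ge2$,

$$\gamma^{\rho k/2}\le1/(4(T^4+1)).$$

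The strings of length $m$ accepted by a dfa with $d$ states form a disjoint union of at most $d^4$ boxes, according to the states at the four segment boundaries. For a vote with at most $T$ states in all, the number of accepting voters is thus a sum of at most $T^4$ indicators of boxes. If $\phi$ is unsatisfiable, Lemmas 11 and 16 show that the vote has error at least $1/Q$, where $Q=4(T^4+1)$.

Run the simulation in the proof of Theorem 1 with these values of $T$ and $Q$, and answer membership queries by $\psi$. It accepts a satisfiable formula with probability at least $2/3$, and an unsatisfiable formula with probability at most $1/10$. Q.E.D.

## 9. Comments

Angluin's theorem shows that no oracle permits efficient identification of dfas with dfas as hypotheses. Theorem 9 says exactly which oracles permit it once votes are allowed. For example, no oracle in NP ∩ coNP suffices unless the polynomial hierarchy collapses. This includes an oracle for factoring. The cryptographic lower bounds do not give this conclusion.

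Theorem 9 also covers representations that do not look like weighted automata. A weighted vote of terms or decision trees has polynomial sign rank, since each term is a product across any partition. So does a decision list of nfas. The number of accepting paths of an nfa is computed by a weighted automaton with the same states. If $N$ bounds these numbers at length $m$, giving the $i$-th nfa the weight $\pm(N+2)^{-i}$ lets the first accepting nfa determine the sign.

Some restriction on the representation is essential to our construction. The targets in Lemma 2 are quadratic polynomials over $\mathbb F_2$ on strings of one length, and linear algebra learns them in that representation. Whether learning dfas is NP-hard for arbitrary evaluable hypotheses is not settled here.

For weighted automata, votes and ambiguous grammars, the error that we prove is only inverse polynomial in the size of the hypothesis. This is enough for equivalence queries, whose size cannot depend on an accuracy parameter. It is not enough for pac algorithms whose output may grow as an arbitrary polynomial in $1/\epsilon$.

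Since nfas convert to grammars with linear growth in the number of transitions and no added ambiguity, Theorem 14 answers the question of Chalermsook et al. for unambiguous nfas. It also answers it for nfas whose number of transitions grows as $\epsilon^{-\alpha}$ with $\alpha<1$. We leave the general case open, along with equivalence queries by majority votes of arbitrary nfas or cfgs.
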